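\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
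\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lf}{\lambda_{\mathrm f}}
\newcommand{\lp}{\lambda_{\mathrm p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An Exact Particle Threshold for Partially Observed Control\\ of Elliptic Diffusions on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially observed control problem can be approximated by a fully observed problem for $N$ likelihood-weighted particles that share one control. We determine how $N$ must grow with the horizon $T$. We consider diffusions on the torus with smooth autonomous coefficients, compact action set and nondegenerate hidden noise; the drift, both volatilities and the sensor may all be controlled. Suppose that the sensor is nontrivial and that hiding the state raises the optimal long-run average cost by $\Delta>0$. Then the threshold is $N=e^{R^*T}$ with $R^*=\Delta/\kappa$, where $\kappa$ is the least excess cost at which a controller can acquire one unit of mutual information. With $e^{RT}$ particles and $R<R^*$, the particle value is too low by $\kappa(R^*-R)T+O(\sqrt T)$. For $R>R^*$, the error is exponentially small and near-optimal particle controls are near-optimal for the original problem. In general, $R^*$ is neither the information rate of the optimal control nor the largest available information rate. We also show that resampling at integer times gives an error $O(T/\sqrt N)$.
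\end{abstract}

{\bf Key words.} Partially observed control; Weighted particles; Mutual information; Ergodic control

{\bf MSC codes.} 65C35, 93E20, 93E11, 94A15

\section{Introduction}

A controller who sees a diffusion only through a noisy sensor has to base its decisions on the conditional law of the state \cite{bensoussan,FP}. Dynamic programming then takes place on a space of measures, and a numerical method must begin by making this space finite-dimensional. Bouchard and Tan \cite{BT} and Lauri\`ere, Tan and Yang \cite{LTY} do so with $N$ simulated copies of the state, each weighted by its likelihood. A planner who sees all the copies chooses one action for them. The result is a standard, fully observed problem, for which \cite{LTY} develops deep learning solvers.

For a fixed horizon $T$, the particle value $V_T^N$ converges to the true value $V_T$. Likelihood weights degenerate over time, however, and a fixed-horizon theorem does not tell us when this begins to matter. How many particles does a given horizon require, and what does the planner compute when there are too few?

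This paper answers both questions for smooth autonomous models on the torus with compact action set and nondegenerate hidden noise. Let $\lp$ and $\lf$ be the optimal long-run average costs under partial and full observation. Suppose that $\lp>\lf$ and that the sensor depends on the state for at least one action. For a control $\alpha$ based on the observations, let $J_T(\alpha)$ be its cost and $I_T(\alpha)$ the mutual information between the hidden randomness and the observations. We show that the \emph{price of information}
\[
\kappa=\lim_{T\to\infty}\ \inf_\alpha\ \frac{J_T(\alpha)-\lf T}{I_T(\alpha)}
\]
exists in $(0,\infty)$, and that
\begin{equation}\label{eq:law}
V_T^N=\min\big\{\lp T,\ \lf T+\kappa\log N\big\}+O(\sqrt T),\qquad\text{uniformly in }N\ge1 .
\end{equation}
In particular, with any subexponential number of particles, $V_T^N/T$ converges to the \emph{fully observed} optimal cost.

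The mechanism is as follows. After a change of measure, one particle is the true state and the others are decoys. The planner can ignore the particles and pay $\lp$ per unit of time. It can also collect the $\log N$ units of information that identify the true particle, at price $\kappa$ each, and then act under full observation. The main difficulty is to prove that nothing else helps. The planner sees all the particles and steers them, so they are not conditionally independent given the observations, and the usual importance sampling bounds do not apply.

In the setting just described, the results are the following.
\begin{itemize}
\item {\bf Exact threshold.} Put $R^*=(\lp-\lf)/\kappa$. Theorem~\ref{thm:main} proves \eqref{eq:law}. It also shows that for $N\ge e^{RT}$ with $R>R^*$, the error is exponentially small in $T$, and a $\delta$-optimal particle control is $O(\delta)$-optimal in the real system up to an exponentially small term.
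\item {\bf The role of control.} If the action enters only the cost, then $R^*$ is the mutual information rate and the error at the threshold is of exact order $\sqrt T$ (Proposition~\ref{prop:window}). If the sensor is controlled, the particle problem can require exponentially many particles even though all weights equal one along the optimal control (Proposition~\ref{prop:paid}).
\item {\bf Resampling.} If the particles are resampled at integer times, the error in the value is at most $CT/\sqrt N$, with $C$ independent of $T$ and $N$ (Theorem~\ref{thm:resample}).
\end{itemize}

\paragraph{Related works.}
The closest work concerns the same approximation on a fixed horizon. Convergence is proved in \cite{BT}, and with time discretization in \cite{LTY}, when the sensor and the common volatility are uncontrolled. Bayraktar, Ekren, He and Zhang \cite{BEHZ} obtain the sharp order $N^{-1/2}$ on the torus, with a constant depending on $T$. Their volatilities are constant and their sensor is uncontrolled, but they allow degeneracy and mean-field terms, which we do not. We borrow their device of driving the Zakai equation by the planner's control and comparing it with the particles in a negative Sobolev norm. Error bounds for particle planning in discrete time are given in \cite{Du,Lim,TX}.

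A second line of work studies weight degeneracy without control. Collapse of the weights is analyzed in \cite{BBL}, and Chatterjee and Diaconis \cite{CD} identify the sample size needed by importance sampling as the exponential of a relative entropy. The information-theoretic counterpart is soft covering \cite{HV,Wyner}. Like \cite{CD,HV}, we truncate the likelihood ratio, but we must do so dynamically and against an adaptive planner. Stability of filters and time-uniform bounds for resampled filters are classical under mixing conditions \cite{AZ,DMG}.

Several further ideas come from neighboring fields. The distinguished particle appears in particle Markov chain Monte Carlo \cite{ADH}, and it exhibits $V_T^N$ as an information relaxation in the sense of \cite{BSS}. Our decoding rule is the sequential threshold rule of \cite{PPV}. The constant $1/\kappa$ is a control analogue of Verd\'u's capacity per unit cost \cite{Verdu}, and ratios of cost to information also govern regret in adaptive control \cite{GL}. The use of concavity to bound relative value functions goes back to Platzman \cite{Platzman}.

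\paragraph{Organization of the paper.}
Section~\ref{sec:problem} sets up the two control problems and proves estimates for the controlled filter. Section~\ref{sec:price} constructs $\kappa$. The threshold theorem and the resampling bound are proved in Section~\ref{sec:threshold}. Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation and filtering estimates}\label{sec:problem}

The state space is $\T^d=(\R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. We identify absolutely continuous measures with their densities. For a nonnegative measure $\nu$, we write $|\nu|$ for its mass and $\overline\nu=\nu/|\nu|$. The norm of $H^k(\T^d)$ is $\|\cdot\|_k$. We fix an integer $s>d/2+1$, so that $H^s\subset C^1$ and finite measures belong to $H^{1-s}$. Horizons are integers. The constants $C,\gamma>0$ may change from line to line, but never depend on $T$, $N$, the initial law or the control.

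\subsection{The partially observed problem}

The hidden state $X$ and the observation $U\in\R^m$ satisfy
\begin{equation}\label{eq:phys}
\dd X_t=b(X_t,\alpha_t)\dd t+\sigma(X_t,\alpha_t)\dd W_t+\sigma_0(X_t,\alpha_t)\dd B_t,\qquad
\dd U_t=h(X_t,\alpha_t)\dd t+\dd B_t,
\end{equation}
where $X_0\sim\mu_0$ and $W,B$ are independent Brownian motions. The running cost is $f(X_t,\alpha_t)$. The next assumption is in force throughout.

\begin{assumption}\label{ass:coeff}
The action set $A$ is a compact subset of a Euclidean space. The map $(b,\sigma,\sigma_0,h,f):\T^d\times A\to\R^d\times\R^{d\times d}\times\R^{d\times m}\times\R^m\times\R$ and all its $x$-derivatives are jointly continuous. The matrix $\sigma(x,a)$ is invertible for every $(x,a)$.
\end{assumption}

Set $\Lc^a\varphi=b\cdot\nabla\varphi+\frac12\mathrm{tr}[(\sigma\sigma^\top+\sigma_0\sigma_0^\top)\nabla^2\varphi]$ and $\Mc^a\varphi=h\varphi+\sigma_0^\top\nabla\varphi$, with coefficients evaluated at the action $a$. A smooth terminal cost $g$ can be included by replacing $f$ with $f+\Lc^ag$. By It\^o's formula, this reproduces both the true cost and the particle cost up to the same constant $\langle\mu_0,g\rangle$.

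\paragraph{The reference probability.}
A \emph{control system} consists of a filtered probability space $(\Omega,\F,\Q)$, an $\F$-Brownian motion $U$ and an $\F$-predictable $A$-valued process $\alpha$. We write $\E=\E^\Q$ and $\E_r=\E[\,\cdot\,|\Fc_r]$. Extend the space by $\xi\sim\mu_0$ and a Brownian motion $W$, independent of each other and of $\Fc_\infty$. Let $X_0=\xi$, $L_0=1$ and
\begin{equation}\label{eq:ref}
\dd X_t=(b-\sigma_0h)(X_t,\alpha_t)\dd t+\sigma(X_t,\alpha_t)\dd W_t+\sigma_0(X_t,\alpha_t)\dd U_t,\qquad
\dd L_t=L_t\,h(X_t,\alpha_t)\cdot\dd U_t.
\end{equation}
Under $\bP=L_T\Q$, equation \eqref{eq:phys} holds on $[0,T]$ in the filtration $\Hc_t=\Fc_t\vee\sigma(\xi,W_r:r\le t)$. With $\Ac$ the set of controls predictable for the filtration of $U$, define
\[
J_T(\alpha)=\E\int_0^TL_tf(X_t,\alpha_t)\dd t,\qquad V_T=\inf_{\alpha\in\Ac}J_T(\alpha).
\]

\paragraph{The Zakai flow.}
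A \emph{potential} is an $\F$-predictable field $c_t(x)$, smooth in $x$, such that $c$ and each of its $x$-derivatives are bounded by deterministic constants. Constants in estimates involving $c$ may depend on these bounds. For an $\Fc_r$-measurable finite signed measure $\nu$, let
\[
\langle S^c_{r,t}\nu,\varphi\rangle=\int\nu(\dd x)\,\E\Big[L^{r,x}_t\,e^{\int_r^tc_q(X_q^{r,x})\dd q}\,\varphi(X^{r,x}_t)\,\Big|\,\Fc_\infty\Big],
\]
where $(X^{r,x},L^{r,x})$ solves \eqref{eq:ref} from $(x,1)$ at time $r$. This is an adapted, positive, linear flow, and $\eta_t=S^c_{r,t}\nu$ solves
\begin{equation}\label{eq:zakai}
\dd\langle\eta_t,\varphi\rangle=\langle\eta_t,\Lc^{\alpha_t}\varphi+c_t\varphi\rangle\dd t+\langle\eta_t,\Mc^{\alpha_t}\varphi\rangle\cdot\dd U_t .
\end{equation}
We omit $c$ when $c=0$, and put
\[
\rho_t=S_{0,t}\mu_0,\quad Z_t=|\rho_t|,\quad \pi_t=\overline{\rho_t},\quad
\hat h_t=\langle\pi_t,h(\cdot,\alpha_t)\rangle,\quad \psi_t(x)=\tfrac12|h(x,\alpha_t)-\hat h_t|^2 .
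\]
Then $\pi_t$ is the $\bP$-conditional law of $X_t$ given $\Fc_t$, we have $\bP=Z_T\Q$ on $\Fc_T$, and $\dd Z_t=Z_t\hat h_t\cdot\dd U_t$. Consequently the \emph{information density} $i_t=\log(L_t/Z_t)$ satisfies
\begin{equation}\label{eq:info}
i_t=\int_0^t\psi_r(X_r)\dd r+\int_0^t\big(h(X_r,\alpha_r)-\hat h_r\big)\cdot\dd B_r .
\end{equation}
For $\alpha\in\Ac$, the mutual information between $(\xi,W)$ and $U$ on $[0,T]$ is, as in \cite{KZZ},
\[
I_T(\alpha)=\E^\bP[i_T]=\E\int_0^T\Ic(\rho_t,\alpha_t)\dd t,\qquad
\Ic(\nu,a):=\tfrac12\min_{|z|\le\|h\|_\infty}\big\langle\nu,|h(\cdot,a)-z|^2\big\rangle .
\]

\paragraph{The fully observed problem.}
We use the following classical result. For a uniformly elliptic Bellman operator on the torus with coefficients as in Assumption~\ref{ass:coeff}, there are $\lf\in\R$ and $\chi\in C^2(\T^d)$ such that
\[
\min_{a\in A}\{\Lc^a\chi+f(\cdot,a)\}=\lf .
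\]
See \cite{AL} for existence and \cite{CC} for the Evans--Krylov regularity theory. By It\^o's formula, any nonanticipative control in \eqref{eq:phys} and any stopping time $\tau\le T$ satisfy
\begin{equation}\label{eq:full}
\E^\bP\Big[\int_\tau^Tf(X_t,\alpha_t)\dd t\,\Big|\,\Hc_\tau\Big]\ge\lf(T-\tau)-2\|\chi\|_\infty\one_{\{\tau<T\}} .
\end{equation}
Conversely, use after $\tau$ a measurable minimizing feedback, frozen on a sufficiently fine time grid. By uniform continuity of $\Lc^a\chi+f$, the left side is then at most $\lf(T-\tau)+2\|\chi\|_\infty+1$. We call this control the \emph{full-observation feedback}.

\subsection{The weighted particle system}

Let $(\xi_k,W^k)_{k\le N}$ be independent copies of $(\xi,W)$, independent of $U$. Let $\F^N$ be the filtration generated by these copies and $U$, and let $\Ac_N$ be the set of $\F^N$-predictable controls. For $\alpha\in\Ac_N$, let $(X^k,L^k)$ solve \eqref{eq:ref} with $(\xi_k,W^k)$ in place of $(\xi,W)$. The particle problem of \cite{LTY} is
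\[
J^N_T(\alpha)=\E\int_0^T\frac1N\sum_{k=1}^NL^k_tf(X^k_t,\alpha_t)\dd t,\qquad V_T^N=\inf_{\alpha\in\Ac_N}J_T^N(\alpha).
\]
Each $\alpha\in\Ac_N$ also defines a control system with $\F=\F^N$, so $\rho$, $Z$, $\pi$ and $J_T(\alpha)$ are defined for it. The number $J_T(\alpha)$ is the cost incurred in the real system when the real observations are fed to the simulated particles.

\paragraph{The distinguished particle.}
Let $K$ be uniform on $\{1,\dots,N\}$ and independent of everything else under $\Q$, and set $\bP^N=L^K_T\Q$. Under $\bP^N$, the pair $(X^K,U)$ satisfies \eqref{eq:phys} in the filtration $\Fc^N_t\vee\sigma(K)$, and
\begin{equation}\label{eq:planted}
J^N_T(\alpha)=\E^{\bP^N}\int_0^Tf(X_t^K,\alpha_t)\dd t .
\end{equation}
The planner thus controls the true system and knows everything except $K$. By \eqref{eq:full}, and because $J_T^N=J_T$ on $\Ac\subset\Ac_N$,
\begin{equation}\label{eq:trivial}
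\lf T-C\le V_T^N\le V_T .
\end{equation}

\subsection{Estimates uniform in the control}

\begin{lemma}\label{lem:energy}
Let $c$ be a potential and $\nu$ an $\Fc_r$-measurable finite signed measure.
\begin{enumerate}
\item[(i)] If $0<t-r\le1$, then $\E_r\|S_{r,t}1-1\|_s^2\le C(t-r)$ and
\[
\E_r\|S^c_{r,t}\nu\|^2_{-s}+(t-r)^{2s}\,\E_r\|S^c_{r,t}\nu\|_s^2\le C\|\nu\|_{-s}^2 .
\]
\item[(ii)] For all $t\ge r$, one has $\E_r\|S^c_{r,t}\nu\|_{-s}\le Ce^{\|c\|_\infty(t-r)}\|\nu\|_{-s}$.
\item[(iii)] In the particle system, let $p_k\ge0$ be $\Fc_r$-measurable, and put
\[
p_k(t)=p_k\,(L^k_t/L^k_r)\,e^{\int_r^tc_q(X^k_q)\dd q},\qquad \nu_t=\sum_kp_k(t)\delta_{X^k_t}.
\]
If $0\le t-r\le1$, then $\E_r\|\nu_t-S^c_{r,t}\nu_r\|_{-s}^2\le C\sum_kp_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every integer $k$, uniformly in $a$,
\[
2\big((\Lc^a)^*\eta+c_t\eta,\eta\big)_k+\|(\Mc^a)^*\eta\|_k^2\le-\gamma\|\eta\|_{k+1}^2+C_k\|\eta\|_k^2 .
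\]
Indeed, the leading terms containing $\sigma_0$ cancel, $\sigma\sigma^\top$ is uniformly elliptic, and the commutators and lower-order terms are $O(\|\eta\|_{k+1}\|\eta\|_k)$. By the variational theory of coercive linear equations \cite[Chapter 3]{RL}, equation \eqref{eq:zakai} is well posed in each triple $H^{k+1}\subset H^k\subset H^{k-1}$, and It\^o's formula applies to $\|\eta_t\|_k^2$. For $t-r\le1$ it gives
\[
\E_r\|\eta_t\|_k^2+\E_r\int_r^t\|\eta_q\|^2_{k+1}\dd q\le C\|\eta_r\|_k^2 .
\]
Apply this with index $k+1$ from time $q$ and average over $q\in[r,t]$. We get $\E_r\|\eta_t\|_{k+1}^2\le C(t-r)^{-1}\|\eta_r\|_k^2$. Iterating over $2s$ subintervals proves the display in (i). The process $S_{r,t}1-1$ starts from zero and solves the same equation with bounded smooth sources, which gives the other bound in (i).

For $t-r\le1$, (ii) follows from (i). Otherwise, (i) gives $\E_r\|S^c_{r,r+1}\nu\|_{\TV}\le C\|\nu\|_{-s}$. On the remaining interval we use $\E_q\|S^c_{q,t}\eta\|_{\TV}\le e^{\|c\|_\infty(t-q)}\|\eta\|_{\TV}$, which is immediate from the definition of the flow.

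In (iii), $\nu_t$ solves \eqref{eq:zakai} with the additional term $\sum_kp_k(t)\nabla\varphi(X^k_t)\cdot\sigma(X^k_t,\alpha_t)\dd W^k_t$. This martingale is orthogonal to $U$. Since $H^s\subset C^1$, its quadratic variation in $H^{-s}$ has density at most $C\sum_kp_k(t)^2$. The energy estimate and $\E_r[p_k(t)^2]\le Cp_k^2$ give the claim.
\end{proof}

\begin{lemma}\label{lem:pos}
For every $\delta>0$ there is $\Lambda<\infty$ such that, in every control system and for every $\Fc_r$-measurable probability measure $\mu$,
\[
\Q\big(\Lambda^{-1}\le S_{r,r+1}\mu\le\Lambda\ \text{ on }\T^d\,\big|\,\Fc_r\big)\ge1-\delta .
\]
\end{lemma}

\begin{proof}
Conditioning on an event of $\Fc_r$ and shifting time gives another control system. It therefore suffices to prove the unconditional bound for $r=0$, with $4\delta$ in place of $\delta$. The upper bound follows from Lemma~\ref{lem:energy}(i). The same lemma provides $t_1\in(0,1)$ such that $S_{t_1,1}1\ge\frac12$ with probability at least $1-\delta$.

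Divide $\T^d$ into $n^d$ equal cubes $O_j$, and let $\nu=S_{0,t_1}\mu$. We claim that $\min_j\nu(O_j)\ge\gamma$ with probability at least $1-\delta$, for some $\gamma=\gamma(n,t_1,\delta)>0$. Start $X$ from $\mu$, fix $j$, and let $0<\eps<t_1$. Let $\mathbf v$ be a shortest vector from $X_{t_1-\eps}$ to the center of $O_j$, and let $G$ be the stochastic exponential of
\[
\eps^{-1}\int_{t_1-\eps}^{t_1}\sigma^{-1}(X_t,\alpha_t)\mathbf v\cdot\dd W_t .
\]
Then $\E[G|\Fc_\infty]=1$. Under $G\Q$ the state has the additional drift $\mathbf v/\eps$ on $[t_1-\eps,t_1]$, so the mean square distance from $X_{t_1}$ to the center is at most $C\eps$. With $\Q$-probability at least $1-Cn^2\eps$, we therefore have
\[
\tfrac12\le\E\big[G\one_{O_j}(X_{t_1})\big|\Fc_\infty\big]\le\nu(O_j)^{1/2}\,\E\big[G^2/L_{t_1}\big|\Fc_\infty\big]^{1/2}.
\]
Since $\E[G^2/L_{t_1}]\le C_\eps$, the claim follows by choosing $\eps$ small and using Markov's inequality and a union bound.

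On the event of the claim, put $\eta=n^{-d}\sum_j\nu(\cdot\cap O_j)/\nu(O_j)$, so that $\nu\ge\gamma\eta$. Elsewhere put $\eta=1$. In both cases $\|\eta-1\|_{-s}\le C/n$. By Lemma~\ref{lem:energy}(i) we can choose $n$, depending only on $t_1$ and $\delta$, so that $\|S_{t_1,1}(\eta-1)\|_\infty\le\frac14$ with probability at least $1-\delta$. On the intersection of these events, $S_{0,1}\mu\ge\gamma S_{t_1,1}\eta\ge\gamma/4$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $n\le T$ be an integer and $\mu$ an $\Fc_n$-measurable probability measure.
\begin{enumerate}
\item[(i)] For $t\ge n$, one has $\E_n\big[\,|S_{n,t}\mu|\,\|\overline{S_{n,t}\mu}-\pi_t\|_{\TV}\big]\le Ce^{-\gamma(t-n)}$.
\item[(ii)] If $c$ is a potential with $\langle\pi_t,c_t\rangle=0$ for all $t$, then $\E_n|S^{uc}_{n,T}\mu|\le Ce^{Cu^2T}$ for $|u|\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathsf d(\eta,\nu)=\min_{z\in\R}\|\eta-z\nu\|_{\TV}$. Take nonzero, nonnegative, $\Fc_r$-measurable $\eta,\nu$, and write $S=S_{r,r+1}$. For a measurable minimizer $z$, let $\eta-z\nu=\pm(\eta_1-\eta_2)$ be the Jordan decomposition, with the sign chosen so that $|\eta_1|\ge|\eta_2|$. By Lemma~\ref{lem:pos}, with conditional probability at least $\frac12$,
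\[
S\eta_1\ge|\eta_1|\Lambda^{-1}\ge|\eta_1|\Lambda^{-2}S\overline\nu\qquad\text{and}\qquad|S\overline\nu|\ge\Lambda^{-1}.
\]
On this event we can subtract a multiple of $S\nu$ from $S\eta_1$, keeping it nonnegative and lowering its mass by at least $|\eta_1|\Lambda^{-3}$. Since $\E_r|S\eta_j|=|\eta_j|$,
\[
\E_r\,\mathsf d(S\eta,S\nu)\le(1-\Lambda^{-3}/4)\,\mathsf d(\eta,\nu).
\]
Over shorter intervals the conditional mean of $\mathsf d$ does not increase. Finally, the map $\eta\mapsto\eta-\langle\eta,1\rangle\overline\nu$ vanishes on multiples of $\nu$ and has norm at most $2$. Hence $|\eta|\,\|\overline\eta-\overline\nu\|_{\TV}\le2\,\mathsf d(\eta,\nu)$, and (i) follows by iteration.

(ii) It suffices to take $\mu=\delta_x$. Start $X$ from $x$ at time $n$, let $\bP$ be the corresponding physical measure, and set $\Sigma=\int_n^Tc_t(X_t)\dd t$. The quantity to bound is $\E^\bP[e^{u\Sigma}|\Hc_n]$. For integers $j\in[n,t]$, part (i) gives
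\[
\big|\E^\bP[c_t(X_t)|\Hc_j]\big|=\big|\E_j\langle S_{j,t}\delta_y,c_t\rangle\big|_{y=X_j}\le Ce^{-\gamma(t-j)} .
\]
The martingale $\E^\bP[\Sigma|\Hc_j]$ thus stays within $C$ of $\int_n^jc_t(X_t)\dd t$. Its initial value and its increments are bounded, and the Azuma--Hoeffding inequality applies.
\end{proof}

\section{The price of information}\label{sec:price}

We now reward the controller at a rate $\theta\ge0$ for the information that it collects. For a nonnegative measure $\nu$, define
\[
F^\theta(\nu,a)=\langle\nu,f(\cdot,a)\rangle-\theta\,\Ic(\nu,a),\qquad
v^\theta_T(\nu)=\inf_{\alpha\in\Ac}\E\int_0^TF^\theta(S_{0,t}\nu,\alpha_t)\dd t .
\]
Both functions are positively homogeneous of degree one in $\nu$, and $v_T^\theta(\mu_0)=\inf_{\Ac}(J_T-\theta I_T)$. Constants in this section may depend on $\theta$. We first record a standard form of dynamic programming.

\begin{lemma}\label{lem:dpp}
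In every control system, and for every $\Fc_r$-measurable $\nu\ge0$,
\[
\E_r\int_r^{r+T}F^\theta(S_{r,t}\nu,\alpha_t)\dd t\ge v^\theta_T(\nu).
\]
For every $\delta>0$, a control depending only on $\nu$ and the increments of $U$ after $r$ makes the left side at most $v_T^\theta(\nu)+\delta|\nu|$. In particular,
\begin{equation}\label{eq:dpp}
v^\theta_{n+T}(\nu)=\inf\ \E\Big[\int_0^nF^\theta(S_{0,t}\nu,\alpha_t)\dd t+v^\theta_T(S_{0,n}\nu)\Big]
\end{equation}
for deterministic $\nu$, whether the infimum is over $\Ac$ or over all control systems.
\end{lemma}

\begin{proof}
The function $F^\theta(\cdot,a)$ is Lipschitz for $\|\cdot\|_{-s}$, uniformly in $a$. By Lemma~\ref{lem:energy}, for fixed $T$ the cost is Lipschitz in $\nu$, uniformly in the control. Probability measures form a compact subset of $H^{-s}$. A finite partition of this set, together with conditioning, reduces the first two claims to $r=0$ and deterministic $\nu$. The second claim is then the definition of $v_T^\theta$.

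For the first, stability of \eqref{eq:ref} shows that the cost is continuous under convergence of controls in $\dd t\otimes\Q$-measure. We may thus take $\alpha$ piecewise constant on a deterministic grid. The conditional law of each action, given $U$ and the earlier actions, involves only the past of $U$. Sampling these laws successively realizes $\alpha$, jointly in law with $U$, as a nonanticipative function of $U$ and of independent uniform variables. Conditioning on those variables gives controls in $\Ac$. Concatenation of controls yields \eqref{eq:dpp}.
\end{proof}

\begin{proposition}\label{prop:ergodic}
For each $\theta\ge0$ there is $\lambda(\theta)\in\R$ such that $|v_T^\theta(\mu)-\lambda(\theta)T|\le C$ for all $T$ and all probability measures $\mu$.
\end{proposition}

\begin{proof}
We omit the superscript $\theta$. We first show that $v_T$ is superadditive up to an error independent of $T$:
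\begin{equation}\label{eq:super}
v_T(\nu+\nu')\ge v_T(\nu)+v_T(\nu')-\theta(|\nu|+|\nu'|)\log2 .
\end{equation}
Run the flows $\eta_t,\eta'_t$ from $\nu,\nu'$ under the same control, and let
\[
\Psi(z,z')=(z+z')\log(z+z')-z\log z-z'\log z'\ \in\ [0,(z+z')\log2].
\]
We have $\dd|\eta_t|=\langle\eta_t,h\rangle\cdot\dd U_t$ and $2\,\Ic(\eta,a)=\langle\eta,|h|^2\rangle-|\langle\eta,h\rangle|^2/|\eta|$. It\^o's formula therefore gives
\[
\E\int_0^T\big[\Ic(\eta_t+\eta'_t,\alpha_t)-\Ic(\eta_t,\alpha_t)-\Ic(\eta'_t,\alpha_t)\big]\dd t=\Psi(|\nu|,|\nu'|)-\E\,\Psi(|\eta_T|,|\eta_T'|),
\]
which implies \eqref{eq:super}.

Let $m_T$ and $\overline m_T$ be the infimum and supremum of $v_T$ over probability measures, and put $w_T(\nu)=v_T(\nu)-m_T|\nu|\ge0$. Clearly $|m_{T+1}-m_T|\le C$. Choose a near-minimizer $\mu$ of $v_{T+1}$ and a near-optimal control in \eqref{eq:dpp} with $n=1$. Then $\E\,w_T(S_{0,1}\mu)\le C$. By Lemma~\ref{lem:pos}, some realization $\nu^*$ of $S_{0,1}\mu$ satisfies $\Lambda^{-1}\le\nu^*\le\Lambda$ and $w_T(\nu^*)\le C$.

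Any nonzero $\nu\ge0$ with bounded density satisfies $\nu/(\Lambda\|\nu\|_\infty)\le\nu^*$. Applying \eqref{eq:super} to this measure and its complement in $\nu^*$ gives $w_T(\nu)\le C\|\nu\|_\infty$. For an arbitrary probability measure $\mu$, \eqref{eq:dpp} and Lemma~\ref{lem:energy}(i) now yield
\[
v_{T+1}(\mu)\le m_T+C+C\,\E\|S_{0,1}\mu\|_\infty\le m_{T+1}+C .
\]
Thus $\overline m_T-m_T\le C$. By \eqref{eq:dpp}, the sequence $m_T$ is superadditive and $\overline m_T$ is subadditive. Fekete's lemma provides $\lambda(\theta)$ with $m_T\le\lambda(\theta)T\le\overline m_T$.
\end{proof}

The optimal average cost under partial observation is $\lp:=\lambda(0)$. By \eqref{eq:trivial}, $\Delta:=\lp-\lf\ge0$.

\begin{assumption}\label{ass:gap}
One has $\Delta>0$, and $h(\cdot,a_0)$ is nonconstant for some $a_0\in A$.
\end{assumption}

\begin{remark}
If $\Delta=0$, then \eqref{eq:trivial} already gives $0\le V_T-V_T^N\le C$. If $h$ never depends on the state, then all weights are equal and cannot degenerate.
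\end{remark}

\begin{proposition}\label{prop:kappa}
Under Assumptions \ref{ass:coeff} and \ref{ass:gap}, the equation $\lambda(\kappa)=\lf$ has a unique solution $\kappa\in(0,\infty)$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa=\lim_{T\to\infty}\ \inf_{\alpha\in\Ac,\ I_T(\alpha)>0}\ \frac{J_T(\alpha)-\lf T}{I_T(\alpha)} .
\end{equation}
\end{proposition}

\begin{proof}
The function $\lambda$ is concave, nonincreasing and Lipschitz, because the functions $\theta\mapsto v_T^\theta(\mu_0)/T$ are so uniformly in $T$. Under the constant control $a_0$, Lemma~\ref{lem:pos} gives $\E\,\Ic(\rho_t,a_0)\ge\Ic(1,a_0)/(2\Lambda)>0$ for $t\ge1$. Hence $\lambda(\theta)\to-\infty$ as $\theta\to\infty$. Since $\lambda(0)>\lf$, there is exactly one root.

By Proposition~\ref{prop:ergodic}, every $\alpha\in\Ac$ satisfies
\[
J_T(\alpha)-\lf T\ge\Delta T-C,\qquad \kappa I_T(\alpha)\le J_T(\alpha)-\lf T+C,
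\]
and some $\alpha\in\Ac$ satisfies $\kappa I_T(\alpha)\ge J_T(\alpha)-\lf T-C$. These three inequalities imply \eqref{eq:kappa}.
\end{proof}

We define the critical rate by
\[
R^*:=\Delta/\kappa .
\]

We will need Proposition~\ref{prop:ergodic} in a pathwise form. In any control system, Lemma~\ref{lem:dpp} shows that
\[
\int_0^nF^\theta(\pi_t,\alpha_t)\dd t+v^\theta_{T-n}(\pi_n),\qquad n=0,\dots,T,
\]
is an $(\F,\bP)$-submartingale. Its increments are bounded by $C$, by Proposition~\ref{prop:ergodic}. Let $M^\theta$ be the martingale in its Doob decomposition, so that $M_0^\theta=0$ and $|M^\theta_{n+1}-M^\theta_n|\le C$. Dropping the increasing part gives, $\Q$-almost surely,
\begin{equation}\label{eq:pathwise}
\int_0^TF^0(\pi_t,\alpha_t)\dd t\ge V_T+M^0_T,\qquad
\int_0^nF^\kappa(\pi_t,\alpha_t)\dd t\ge\lf n-C+M^\kappa_n\quad(n\le T).
\end{equation}
The first inequality has no additive error, which is what permits exponential accuracy above the threshold.

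\section{The particle threshold}\label{sec:threshold}

\subsection{A planner that identifies the true particle}

\begin{proposition}\label{prop:decode}
Let Assumptions \ref{ass:coeff} and \ref{ass:gap} hold, and let $T\ge2$. Let $\alpha\in\Ac$ be $1$-optimal for $v_T^\kappa(\mu_0)$, and set $\tau=T\wedge\inf\{t:i_t\ge\log(NT)\}$. Then
\[
V_T^N\le\lf T+\kappa\,\E^\bP[i_\tau]+C\le\lf T+\kappa\log(NT)+C .
\]
\end{proposition}

\begin{proof}
Run the particles under $\alpha$, and put $\tau_k=\inf\{t:L^k_t\ge NTZ_t\}$. The planner follows $\alpha$ until $\min_k\tau_k$. It then selects the least index attaining this minimum and uses the full-observation feedback of that particle.

Because $\alpha\in\Ac$, the particles run under $\alpha$ are conditionally independent given $U$ under $\Q$. For $k\ne j$, optional stopping gives
\[
\bP^N(\tau_k\le T\,|\,K=j)=\E[Z_T\one_{\{\tau_k\le T\}}]=\E[Z_{\tau_k}\one_{\{\tau_k\le T\}}]\le\frac{\E[L^k_{\tau_k\wedge T}]}{NT}=\frac1{NT}.
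\]
The event that some decoy reaches the threshold thus has probability at most $1/T$, and contributes $O(1)$ to the cost. If the selected index is $K$, the remaining conditional cost is at most $\lf$ times the remaining time, plus $C$. By \eqref{eq:planted},
\begin{equation}\label{eq:dec1}
V_T^N\le\lf T+\E^\bP\int_0^\tau\big(f(X_t,\alpha_t)-\lf\big)\dd t+C .
\end{equation}

For any nonzero $\eta\ge0$, we have
\begin{equation}\label{eq:bias}
\langle\eta,\psi_t\rangle=\Ic(\eta,\alpha_t)+\tfrac12|\eta|\,\big|\langle\overline\eta-\pi_t,h(\cdot,\alpha_t)\rangle\big|^2 .
\end{equation}
Let $Y_t=f(X_t,\alpha_t)-\kappa\psi_t(X_t)-\lf$. Use \eqref{eq:bias} with $\eta=S_{n,t}\delta_x$, evaluated at $x=X_n$. By Lemma~\ref{lem:stab}(i), the last term contributes at most $C$ after taking conditional expectations and integrating over $[n,T]$. Lemma~\ref{lem:dpp} and Proposition~\ref{prop:ergodic} then give
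\[
\E^\bP\Big[\int_n^TY_t\dd t\,\Big|\,\Hc_n\Big]\ge v^\kappa_{T-n}(\delta_{X_n})-\lf(T-n)-C\ge-C .
\]
On the other hand, $\E^\bP\int_0^TY_t\dd t\le C$ by the choice of $\alpha$. Splitting this integral at $\lceil\tau\rceil$, and using that $Y$ is bounded, we obtain $\E^\bP\int_0^\tau Y_t\dd t\le C$. By \eqref{eq:info}, $\E^\bP\int_0^\tau\psi_t(X_t)\dd t=\E^\bP[i_\tau]\le\log(NT)$. Substitution in \eqref{eq:dec1} finishes the proof.
\end{proof}

\subsection{Comparison with the true model under an arbitrary planner}\label{subsec:hybrid}

For the converse we must show that no planner can detect the true particle before its weight becomes large. We do this by giving the true particle fresh hidden noise as soon as that happens, and comparing the resulting model with the original one.

Fix $\alpha\in\Ac_N$ and $\eps\in[1/N,1]$, and work in the control system with $\F=\F^N$. From now on in this section,
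\[
\tau_k=T\wedge\min\{n\in\mathbb N_0:L^k_n>\eps NZ_n\},\qquad\tau=\tau_K .
\]
Let $(\tX,\widetilde L)$ equal $(X^K,L^K)$ up to $\tau$. Afterwards, let it solve \eqref{eq:ref} with the Brownian motion $W$, which is independent of $K$ and $\Fc^N_\infty$. The control remains the same $\F^N$-predictable process. Set $\tP=\widetilde L_T\Q$. This measure agrees with $\bP^N$ up to time $\tau$, and $\widetilde B=U-\int_0^\cdot h(\tX_t,\alpha_t)\dd t$ is a $\tP$-Brownian motion. For a potential $c$, define
\[
\langle\widetilde\rho^{\,c}_t,\varphi\rangle=\E\Big[\widetilde L_t\,e^{\int_0^tc_r(\tX_r)\dd r}\varphi(\tX_t)\,\Big|\,\Fc^N_\infty\Big].
\]

\begin{proposition}\label{prop:hybrid}
Under Assumption \ref{ass:coeff}, for every $\alpha\in\Ac_N$, $T\ge1$ and $t\le T$,
\[
\E\|\widetilde\rho^{\,c}_t-S^c_{0,t}\mu_0\|_{-s}\le CT\,e^{\|c\|_\infty T}\sqrt\eps .
\]
\end{proposition}

\begin{proof}
Let $p_k(t)=N^{-1}L^k_te^{\int_0^tc_r(X^k_r)\dd r}$. For an integer $n<T$ and $t\in[n,n+1]$,
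\[
\widetilde\rho^{\,c}_t=\sum_{k:\,\tau_k>n}p_k(t)\,\delta_{X_t^k}+\sum_{k:\,\tau_k\le n}p_k(\tau_k)\,S^c_{\tau_k,t}\delta_{X^k_{\tau_k}} .
\]
The second sum follows the flow exactly, so the local error $\mathsf e_{n,t}=\widetilde\rho^{\,c}_t-S^c_{n,t}\widetilde\rho^{\,c}_n$ comes from the first sum alone. On $\{\tau_k>n\}$ we have $L_n^k/N\le\eps Z_n$. Lemma~\ref{lem:energy}(iii) and the Cauchy--Schwarz inequality give
\[
\E\|\mathsf e_{n,t}\|_{-s}\le Ce^{\|c\|_\infty n}\,\E\Big[\Big(\eps Z_n\cdot\frac1N\sum_kL_n^k\Big)^{1/2}\Big]\le Ce^{\|c\|_\infty n}\sqrt\eps .
\]
Independence of the $\xi_k$ gives $\E\|\widetilde\rho^{\,c}_0-\mu_0\|_{-s}^2\le C/N\le C\eps$. It remains to apply Lemma~\ref{lem:energy}(ii) to the terms of
\begin{equation}\label{eq:duhamel}
\widetilde\rho^{\,c}_t-S^c_{0,t}\mu_0=S^c_{0,t}(\widetilde\rho^{\,c}_0-\mu_0)+\sum_{j=1}^nS^c_{j,t}\,\mathsf e_{j-1,j}+\mathsf e_{n,t}.
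\end{equation}
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:coeff} and \ref{ass:gap} hold. There are $C,\gamma>0$, depending only on the coefficients, such that the following holds for all $\mu_0$ and all integers $T\ge2$ and $N\ge1$. Put
\[
y=\log N-R^*T,\qquad \Ec=\sqrt T\,\exp\big(-\gamma\min\{(y^+)^2/T,\ y^+\}\big).
\]
\begin{enumerate}
\item[(i)] If $y\le0$, then $\ \kappa|y|-\kappa\log T-C\le V_T-V_T^N\le\kappa|y|+C\sqrt T$.
\item[(ii)] If $y\ge0$, then $\ 0\le V_T-V_T^N\le C\Ec$.
\item[(iii)] If $y\ge0$ and $\alpha\in\Ac_N$ satisfies $J_T^N(\alpha)\le V_T^N+\delta$, then
\[
J_T(\alpha)\le V_T+C\Big(1+\frac{T}{y+\sqrt T}\Big)(\delta+\Ec).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (i) and (ii) follow from Proposition~\ref{prop:decode}, \eqref{eq:trivial} and $|V_T-\lp T|\le C$. For the other bounds, set
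\[
z=y^++\sqrt T,\qquad\eps=e^{-z/2}.
\]
If $\eps<1/N$, then $y^+\le\log N<\sqrt T$. In this case \eqref{eq:trivial} gives $V_T-V_T^N\le\Delta T+C\le\kappa y^-+C\sqrt T$, while $\Ec\ge e^{-\gamma}\sqrt T$. If also $y\ge0$, then $T\le(R^*)^{-2}$ and (iii) is trivial. We may therefore assume $\eps\ge1/N$. Fix any $\alpha\in\Ac_N$ and use the construction of Section~\ref{subsec:hybrid}.

\smallskip\noindent\emph{Step 1: a pathwise lower bound.}
Apply \eqref{eq:full} under $\bP^N$, which agrees with $\tP$ up to $\tau$. This gives $J^N_T(\alpha)\ge\tE[\Gamma]$, where
\[
\Gamma=\int_0^\tau f(\tX_t,\alpha_t)\dd t+\lf(T-\tau)-2\|\chi\|_\infty\one_{\{\tau<T\}} .
\]
For $\theta\in\{0,\kappa\}$, introduce the potential
\[
c^\theta_t(x)=f(x,\alpha_t)-\theta\psi_t(x)-F^\theta(\pi_t,\alpha_t),\qquad\text{so that}\qquad\langle\pi_t,c_t^\theta\rangle=0 .
\]
Let $\zeta=M_T^0+\int_0^Tc^0_t(\tX_t)\dd t$ and $D=D_1+D_2+D_3+D_4$, where
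\begin{align*}
D_1&=M_T^0-\min_{n\le T}M_n^\kappa, & D_2&=\int_0^T(c^0_t-c^\kappa_t)(\tX_t)\dd t,\\
D_3&=\int_\tau^Tc_t^\kappa(\tX_t)\dd t, & D_4&=\kappa\int_0^\tau\big(h(\tX_t,\alpha_t)-\hat h_t\big)\cdot\dd\widetilde B_t .
\end{align*}
On $\{\tau=T\}$, the first inequality in \eqref{eq:pathwise} gives $\Gamma\ge V_T+\zeta$.

On $\{\tau<T\}$ we have $\widetilde L_\tau>\eps NZ_\tau$. Identity \eqref{eq:info}, written for $(\tX,\widetilde L,\widetilde B)$, then gives $\kappa\int_0^\tau\psi_t(\tX_t)\dd t\ge\kappa\log(\eps N)-D_4$. Write $f=\kappa\psi_t+F^\kappa(\pi_t,\alpha_t)+c^\kappa_t$ and use the second inequality in \eqref{eq:pathwise}. We obtain
\[
\Gamma\ge\lf T+\kappa\log(\eps N)-C+\zeta-D .
\]
Here $\lf T+\kappa\log(\eps N)=\lp T+\kappa(z/2-\sqrt T-y^-)$, and $\lp T\ge V_T-C$. Combining the two cases,
\begin{equation}\label{eq:Gamma}
\Gamma-V_T\ \ge\ \zeta+\frac{\kappa z}4\one_{\{\tau<T\}}-\kappa y^--\Big(D+C+\kappa\sqrt T-\frac{\kappa z}{4}\Big)^+ .
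\end{equation}

\smallskip\noindent\emph{Step 2: the mean of $\zeta$.}
We have
\[
\tE[\zeta]=\E\big[|\widetilde\rho^{\,0}_T|\,M_T^0\big]+\int_0^T\E\langle\widetilde\rho^{\,0}_t,c^0_t\rangle\dd t,
\]
where $\widetilde\rho^{\,0}$ corresponds to the zero potential. Both terms vanish if $\widetilde\rho^{\,0}$ is replaced by $\rho$. Since $|M_T^0|\le CT$ and $z\ge\sqrt T$, Proposition~\ref{prop:hybrid} gives
\begin{equation}\label{eq:zeta}
|\tE[\zeta]|\le CT^2e^{-z/4}\le Ce^{-z/8}.
\end{equation}

\smallskip\noindent\emph{Step 3: exponential moments of $D$.}
We claim that, for $0<u\le1$,
\begin{equation}\label{eq:mgf}
\tE[e^{uD}]\le\frac14\sum_{j=1}^4\tE[e^{4uD_j}]\le Ce^{Cu^2T}+CTe^{CuT}\sqrt\eps .
\end{equation}
The variable $D_1$ is $\Fc^N_T$-measurable and bounded by $CT$. By Proposition~\ref{prop:hybrid},
\[
\tE[e^{4uD_1}]=\E\big[|\widetilde\rho^{\,0}_T|\,e^{4uD_1}\big]\le\E^\bP[e^{4uD_1}]+CTe^{CuT}\sqrt\eps .
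\]
The first term on the right is at most $Ce^{Cu^2T}$, by the Cauchy--Schwarz, Doob and Azuma--Hoeffding inequalities.

For $D_2$, take $c=4u(c^0-c^\kappa)$. Then $\tE[e^{4uD_2}]=\E|\widetilde\rho^{\,c}_T|$, and the bound follows from Proposition~\ref{prop:hybrid} and Lemma~\ref{lem:stab}(ii). For $D_3$, apply Lemma~\ref{lem:stab}(ii) on each event $\{\tau_k=n\}$:
\[
\tE[e^{4uD_3}]=\frac1N\sum_k\E\Big[L^k_{\tau_k}\,\big|S^{4uc^\kappa}_{\tau_k,T}\delta_{X^k_{\tau_k}}\big|\Big]\le Ce^{Cu^2T}.
\]
Finally, $D_4$ is the terminal value of a continuous $\tP$-martingale with quadratic variation at most $CT$. This proves \eqref{eq:mgf}.

\smallskip\noindent\emph{Step 4: conclusion.}
Take $u=u_0\min\{z/T,1\}$, with $u_0\in(0,1]$ a small constant. Then $uT\le u_0z$ and $1/u\le\sqrt T/u_0$. For $u_0$ small enough, \eqref{eq:mgf} gives
\[
\tE[e^{uD}]\le Ce^{\kappa uz/16}+CTe^{-z/8}\le Ce^{\kappa uz/16}.
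\]
Also $u\sqrt T\le16+uz/16$, as one sees by considering $z\le16\sqrt T$ and $z>16\sqrt T$ separately. Using $x^+\le e^{ux}/u$, we get, for $\gamma$ small enough,
\[
\tE\Big[\Big(D+C+\kappa\sqrt T-\frac{\kappa z}4\Big)^+\Big]\le C\sqrt T\,e^{-\kappa uz/8}\le C\Ec .
\]
Together with \eqref{eq:Gamma} and \eqref{eq:zeta}, this yields
\begin{equation}\label{eq:master}
J_T^N(\alpha)\ge V_T+\frac{\kappa z}4\,\tP(\tau<T)-\kappa y^--C\Ec .
\end{equation}
Taking the infimum over $\alpha$ proves the upper bounds in (i) and (ii).

In case (iii) we have $J_T^N(\alpha)\le V_T+\delta$, so \eqref{eq:master} gives $\tP(\tau<T)\le C(\delta+\Ec)/z$. By Proposition~\ref{prop:hybrid} and the agreement of $\tP$ and $\bP^N$ up to $\tau$,
\[
J_T(\alpha)\le\tE\int_0^Tf(\tX_t,\alpha_t)\dd t+CT^2\sqrt\eps\le J_T^N(\alpha)+2\|f\|_\infty T\,\tP(\tau<T)+C\Ec,
\]
which proves (iii).
\end{proof}

\begin{remark}
Formula \eqref{eq:law} follows from (i), (ii) and $|V_T-\lp T|\le C$. For a fixed accuracy $\delta>0$, the least $N$ with $V_T-V_T^N\le\delta$ satisfies $\log N=R^*T+O(\sqrt{T\log T})$. If only an error $\delta T$ is required, with $0<\delta<\Delta$, the least $N$ satisfies $\log N=(R^*-\delta/\kappa)T+O(\sqrt T)$.
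\end{remark}

\subsection{An extension to particle systems with resampling}

Modify the particle system at each integer time $n\ge1$ as follows. Draw $N$ new positions independently from the normalized weighted empirical measure, and give each the weight $N^{-1}\sum_kL^k_{n-}$. The planner observes the draws when they are made. Denote the weighted empirical measure $N^{-1}\sum_kL_t^k\delta_{X_t^k}$ of this system by $\widehat\rho_t$, its cost by $\widehat J_T^N$, and its value by $\widehat V_T^N$.

\begin{theorem}\label{thm:resample}
Under Assumption \ref{ass:coeff}, for all integers $T,N\ge1$,
\[
0\le V_T-\widehat V_T^N\le CT/\sqrt N .
\]
Moreover, every control $\alpha$ of the resampled system satisfies $|J_T(\alpha)-\widehat J_T^N(\alpha)|\le CT^2/\sqrt N$.
\end{theorem}

\begin{proof}
For $\alpha\in\Ac$, induction over the resampling times gives $\E[\widehat\rho_t|U]=\rho_t$. Hence $\widehat V_T^N\le V_T$. For a general control, $|\widehat\rho_t|$ is a martingale of mean one. Lemma~\ref{lem:energy}(iii) and the conditional independence of the draws give
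\begin{equation}\label{eq:local}
\E_n\|\widehat\rho_t-S_{n,t}\widehat\rho_n\|_{-s}\le C|\widehat\rho_n|/\sqrt N,\qquad t\in[n,n+1].
\end{equation}
As in \eqref{eq:duhamel}, it follows that $\E\|\widehat\rho_t-\rho_t\|_{-s}\le CT/\sqrt N$ for $t\le T$, which proves the last assertion.

Let $w_T=v_T^0-m_T|\cdot|$ be as in the proof of Proposition~\ref{prop:ergodic}. We show that it is Lipschitz uniformly in $T$. We know that $0\le w_T(\nu)\le C|\nu|$, and $w_T$ is nondecreasing by \eqref{eq:super} with $\theta=0$. Let $\ell_T$ be the least constant such that $w_T(\nu+\eta)-w_T(\nu)\le\ell_T|\eta|$ for all nonzero $\nu,\eta\ge0$. Then $\ell_0=0$. With $S=S_{0,1}$, \eqref{eq:dpp} gives
\[
w_{T+1}(\nu+\eta)-w_{T+1}(\nu)\le C|\eta|+\sup_{\alpha\in\Ac}\E\big[w_T(S\nu+S\eta)-w_T(S\nu)\big].
\]
Let $G$ be the event that $S\overline\nu$ and $S\overline\eta$ both lie between $\Lambda^{-1}$ and $\Lambda$. On $G$ we have $S\eta\le\Lambda^2|\eta|S\overline\nu$, so monotonicity and homogeneity bound the bracket by $C\Lambda^3|\eta|$. Off $G$, the bracket is at most $\ell_T|S\eta|$. By Lemma~\ref{lem:pos}, we can choose $\Lambda$ so that
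\[
\E[|S\eta|\one_{G^c}]\le C|\eta|\,\Q(G^c)^{1/2}\le|\eta|/2 .
\]
Thus $\ell_{T+1}\le C+\ell_T/2$, and $\ell_T$ is bounded. Comparison with $\nu\vee\nu'$ gives $|w_T(\nu)-w_T(\nu')|\le C\|\nu-\nu'\|_{\TV}$. One more application of \eqref{eq:dpp}, with Lemma~\ref{lem:energy}(i), improves this to
\[
|w_T(\nu)-w_T(\nu')|\le C\|\nu-\nu'\|_{-s}.
\]
The measures $\widehat\rho_{n+1}$ and $S_{n,n+1}\widehat\rho_n$ have the same conditional mean mass given $\Fc_n$. Hence \eqref{eq:local} and Lemma~\ref{lem:dpp} imply
\[
\E_n\Big[\int_n^{n+1}\langle\widehat\rho_t,f(\cdot,\alpha_t)\rangle\dd t+v^0_{T-n-1}(\widehat\rho_{n+1})\Big]\ge v^0_{T-n}(\widehat\rho_n)-C|\widehat\rho_n|/\sqrt N .
\]
Take expectations, sum over $n<T$, and use $\E[v_T^0(\widehat\rho_0)]\ge V_T-C/\sqrt N$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Uncontrolled dynamics and sensor}

The first class of examples shows that the remainder in \eqref{eq:law} cannot be improved.

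\begin{proposition}\label{prop:window}
Let Assumptions \ref{ass:coeff} and \ref{ass:gap} hold, and suppose that $b,\sigma,\sigma_0,h$ do not depend on the action. Then $R^*=\lim_TI_T/T$. For $N=\lceil e^{R^*T}\rceil$ and all large $T$,
\[
\gamma\sqrt T\le V_T-V_T^N\le C\sqrt T .
\]
\end{proposition}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:main}. The information does not depend on the control, so for the initial law $\mu$ it equals $(v^0_T(\mu)-v_T^\kappa(\mu))/\kappa=R^*T+O(1)$. With \eqref{eq:bias} and Lemma~\ref{lem:stab}(i), this gives $\E^\bP[i_T-i_n|\Hc_n]=R^*(T-n)+O(1)$. Hence the centered martingale $\mathsf M_n=\E^\bP[i_T|\Hc_n]-\E^\bP[i_T]$ satisfies
\[
|\mathsf M_n-(i_n-R^*n)|\le C_0 .
\]
Its increments have bounded fourth moments, so $\E^\bP[\mathsf M_n^4]\le Cn^2$ for $n\ge1$.

By \eqref{eq:info}, $e^{-i_t}$ is a stochastic exponential with bounded integrand under $\bP$. The Paley--Zygmund inequality gives $\bP(i_{n+\ell}-i_n\le\log2\,|\,\Hc_n)\ge e^{-C\ell}/4$. Fix an integer $\ell$ with $R^*\ell\ge2C_0+2$. On that event, $\mathsf M_{n+\ell}-\mathsf M_n\le-1$. Orthogonality of increments then gives $\E^\bP[\mathsf M_n^2]\ge\gamma n$ for $n\ge\ell$. By H\"older's inequality, $\E^\bP[\mathsf M_n^+]=\frac12\E^\bP|\mathsf M_n|\ge\gamma\sqrt n$. A second use of the Paley--Zygmund inequality provides $\gamma_0>0$ such that $\bP(\mathsf M_n\ge\gamma_0\sqrt n)\ge\gamma_0$.

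Take $n=T-\lfloor\gamma_0\sqrt T/(4R^*)\rfloor$. For large $T$, the last event implies $i_n\ge\log(NT)$. The stopping time $\tau$ of Proposition~\ref{prop:decode} therefore satisfies $\E^\bP[\tau]\le T-\gamma\sqrt T$. By optional stopping, $\E^\bP[i_\tau]\le\E^\bP[i_{\lceil\tau\rceil}]\le R^*\E^\bP[\tau]+C$. That proposition now gives $V_T^N\le\lp T-\Delta\gamma\sqrt T+C$.
\end{proof}

\subsection{A sensor that is never worth its fee}

Let $X$ be a standard Brownian motion on $\T$ with uniform initial law, so that $b=\sigma_0=0$ and $\sigma=1$. An action $a=(a^{(1)},a^{(2)})\in[-1,1]\times\{0,1\}$ consists of an estimate of $\cos X$ and a switch for the sensor. For a fee $p>1$, set
\[
h(x,a)=a^{(2)}\cos x,\qquad f(x,a)=(\cos x-a^{(1)})^2+p\,a^{(2)} .
\]

\begin{proposition}\label{prop:paid}
In this model, $V_T=T/2$ and every optimal control keeps the sensor off, so that all its likelihood weights equal one. Some control has $I_T\ge T/8$. The critical rate satisfies
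\[
0<\frac1{4+16p}\le R^*\le\frac1{4+4p}<\frac18 .
\]
\end{proposition}

\begin{proof}
Clearly $\lf=0$. Fix $\alpha\in\Ac$, and let $\mathsf m_t$ and $q_t\in[0,1]$ be the mean and variance of $\cos$ under $\pi_t$. The filtering equation reads
\[
\dd\mathsf m_t=-\tfrac12\mathsf m_t\dd t+\alpha^{(2)}_tq_t\,(\dd U_t-\hat h_t\dd t),\qquad\mathsf m_0=0 .
\]
Since $\E^\bP[\cos^2X_t]=\frac12$, It\^o's formula for $\mathsf m_t^2$ gives
\begin{equation}\label{eq:ex}
\frac T2-\E^\bP\int_0^Tq_t\dd t=\E^\bP\int_0^T\mathsf m_t^2\dd t\le\E^\bP\int_0^T\alpha^{(2)}_tq_t^2\dd t .
\end{equation}
We also have
\[
J_T(\alpha)\ge\E^\bP\int_0^T(q_t+p\alpha_t^{(2)})\dd t,\qquad I_T(\alpha)=\frac12\E^\bP\int_0^T\alpha_t^{(2)}q_t\dd t .
\]
It follows that $J_T(\alpha)\ge T/2+(p-1)\E^\bP\int_0^T\alpha_t^{(2)}\dd t$, with equality for $\alpha\equiv(0,0)$. This proves the first assertion and shows that $\Delta=\frac12$. It also follows that $J_T\ge(2+2p)I_T$, so $\kappa\ge2+2p$ by \eqref{eq:kappa}.

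Now take $\alpha_t=(\mathsf m_t,1)$. Since $q_t^2\le q_t$, \eqref{eq:ex} gives $I_T\ge T/8$. For this control $J_T=2I_T+pT\le(2+8p)I_T$, so $\kappa\le2+8p$. The bounds on $R^*=1/(2\kappa)$ follow.
\end{proof}

In this model, the effective sample size along the optimal control is always $N$, and so it gives no warning. The error arises because the planner pays for a sensor that a real controller would never use.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{ass:coeff} and \ref{ass:gap}, the weighted particle problem returns, up to $O(\sqrt T)$, the smaller of two costs: that of the partially observed problem, and that of the fully observed problem plus $\kappa\log N$. The method is therefore exponentially accurate when $N$ grows at a rate above $R^*$, and has an error linear in the horizon at any lower rate. Resampling removes the exponential requirement and keeps the approximating problem finite-dimensional, fully observed and symmetric in the particles. These are the properties used by the direct solver of \cite{LTY}.

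The proofs rely on a compact state space, smooth coefficients and nondegenerate hidden noise, and the constants depend on the dimension. We do not treat mean-field interactions, time discretization or training errors. Below the threshold, we determine the particle value but not the performance of the planner's control in the real system. For a fixed rate $R<R^*$, the exact order of the remainder in Theorem~\ref{thm:main}(i) also remains open.

\end{document}
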